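\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\N}{\mathbb N}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\LL}{\mathcal L}
\newcommand{\En}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\disp}{disp}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{Dispersion of random points\\ and the capacity of VC classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a probability measure and a family of test sets, the dispersion of a
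point set is the largest measure of a test set that it misses. For random
points it is usually bounded from above by a union bound over a cover, and
from below by an argument tailored to the test sets. We prove that for every
countable family of finite VC dimension $v$ and every measure, the union bound
over approximate covers and the second moment method are both sharp. They
determine the probability that a Poisson sample misses some test set, up to a
factor $1+O(\eta)$ in the intensity and a factor $\eta^{-O(v)}$ in the
probability. Consequently, the measures of the pairwise intersections
determine the expected dispersion up to a constant factor, an exponentially
small term, and a factor $O(v)$ in the number of points. The last factor is
unavoidable, but becomes an absolute constant if a test set may contain
$k\geq v$ points. For the worst measure, we determine the expected dispersion
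of every nontrivial countable family up to absolute constants.
\end{abstract}

{\bf Classification. Primary: 60D05; Secondary: 05D40, 62D05, 68Q32.}

\section{Introduction and main results}

Let $(\Omega,\Sigma,\mu)$ be a probability space and let $\B\subseteq\Sigma$ be
a countable family of \emph{test sets}. The dispersion of
$x_1,\dots,x_n\in\Omega$ is
\[
 \disp(x_1,\dots,x_n):=\sup\{\mu(B)\mid B\in\B,\
 B\cap\{x_1,\dots,x_n\}=\emptyset\},
\]
where $\sup\emptyset:=0$. Thus, the dispersion is at most $\eps$ precisely if
the points form an $\eps$-net. A test set containing none of the points is
called \emph{empty}. For independent random points $X_1,X_2,\dots$ with
distribution $\mu$, we want to know which features of $\B$ and $\mu$ determine
\[
 \E\disp(X_1,\dots,X_n).
\]
Recall that the VC dimension of $\B$ is the largest cardinality of a set
$S\subseteq\Omega$ that is shattered, meaning that all its subsets are of the
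form $S\cap B$ with $B\in\B$. Unless stated otherwise, we assume that it is at
most $v\in\N$. The letters $c,C$ denote positive absolute constants.

For boxes in $[0,1]^d$ and the uniform distribution, Hinrichs, Krieg, Kunsch
and Rudolf \cite{HKKR20} found the expected dispersion up to a logarithmic
factor. Their upper bound was improved in \cite{LL22}. Spherical caps are
treated in \cite{LSS25,PR21}, and recent results on optimal point sets can be
found in \cite{We26}. The upper bound of \cite{HKKR20} is a union bound over a
$\delta$-cover $\Gamma_\delta$, following \cite{Ru18}, and
\cite[Remark~2.2]{HKKR20} points out that this argument works for any family
of test sets. The lower bounds, in contrast, use the coupon collector's problem
and the geometry of boxes. Table~\ref{tab} lists the two standard general
estimates. Neither has to be of the right order for a given pair $(\B,\mu)$.

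\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Reference & Upper bound & Remarks\\
\midrule
\cite{BEHW89,HW87} & $C\,\frac vn\log\frac{\e n}{v}$
 & $n\geq v$; sharp for the worst $(\B,\mu)$, see \cite{KPW92}\\[1ex]
\cite{HKKR20} & $\delta+\frac{\log|\Gamma_\delta|}{n}+\frac1{n+1}$
 & $n\geq\log|\Gamma_\delta|$; depends on $\mu$\\
\bottomrule
\end{tabular}
\caption{General upper bounds on the expected dispersion.}
\label{tab}
\end{table}

One may therefore ask whether some cover always gives the right answer, and
whether one method always provides the matching lower bound. We answer both
questions affirmatively for VC classes.

Let $\Pi_t:=(X_1,\dots,X_{N_t})$, where $N_t$ is an independent Poisson
variable with mean $t>0$. For $\A\subseteq\B$ put
\[
 p(\A,t):=\P(\text{some }B\in\A\text{ contains no point of }\Pi_t).
\]
We compare this probability with two deterministic quantities. The
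\emph{energy} of a probability distribution $\pi$ on $\A$ and the
\emph{capacity} of $\A$ are
\[
 \En(\pi,t):=\sum_{A,B\in\A}\pi(A)\pi(B)\,\e^{t\mu(A\cap B)},
 \qquad
 \capa(\A,t):=\sup_\pi\frac1{\En(\pi,t)}.
\]
The capacity is the lower bound on $p(\A,t)$ given by the weighted second
moment method. It depends only on the measures of pairwise intersections.
Next, call a countable family $\Gamma\subseteq\Sigma$ a \emph{relative
$\eta$-cover} of $\A$ if for each $B\in\A$ there is an $L\in\Gamma$ with
$\mu(L\setminus B)\leq\eta\,\mu(L)$. The best union bound over such covers is
\[
 \cov_\eta(\A,t):=\inf_\Gamma\sum_{L\in\Gamma}\e^{-t\mu(L)}.
\]
Our main result states that the three quantities are equivalent.

\begin{thm}\label{thm:main}
Let $\A$ be a countable family of VC dimension at most $v$. For every
probability measure $\mu$, all $t>0$ and all $\eta\in(0,1/3]$ we have
\begin{align}
 \capa(\A,t)\leq p(\A,t)&\leq\eta^{-2v}\capa(\A,(1-2\eta)t),\label{eq:cap}\\
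 p(\A,t)&\leq\eta^{-v}\cov_\eta(\A,(1-2\eta)t),\label{eq:union}\\
 \cov_\eta(\A,t)&\leq(C/\eta)^{8v}\capa(\A,(1-\eta)t).\label{eq:cov}
\end{align}
\end{thm}

The constants do not depend on $t$, on $\mu$, or on the number and sizes of
the test sets. To pass to the expected dispersion, define
\[
 \B_\eps:=\{B\in\B\mid\mu(B)>\eps\},\qquad
 D(t):=\int_0^1\capa(\B_\eps,t)\dd\eps.
\]

\begin{cor}\label{cor:exp}
If $\B$ has VC dimension at most $v$, then for every $\mu$ and $n\in\N$,
\[
 D(2n)-\e^{-n/4}\leq\E\disp(X_1,\dots,X_n)\leq6\,D\Big(\frac n{6v}\Big).
\]
\end{cor}

The factor of order $v$ cannot be avoided, because test sets may be able to
dodge $v$ points at no cost in measure, see Section~\ref{sec:notes}. It
disappears once that many points are tolerated. The \emph{$k$-dispersion}
$\disp_k(x_1,\dots,x_n)$, introduced for boxes in \cite{HPUV19}, is the
supremum of $\mu(B)$ over all $B\in\B$ with $x_i\in B$ for at most $k$
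indices~$i$. Put
\[
 \kappa_k(t):=\sup\{\eps>0\mid\capa(\B_\eps,t)\geq\e^{-k}\}.
\]

\begin{thm}\label{thm:k}
Let $\B$ have VC dimension at most $v$. For every $\mu$, every $n\in\N$ and
every integer $k\geq v$, with probability at least $1-3\e^{-k}$,
\[
 \kappa_k(81n)\leq\disp_k(X_1,\dots,X_n)\leq\kappa_k(n/30).
\]
\end{thm}

In the presence of symmetry, the capacity gives the asymptotically exact
number of random points needed to hit all test sets. Call $\A$
\emph{homogeneous} if it is invariant under a group of measure preserving
bijections of $\Omega$ whose only invariant elements in $L_2(\mu)$ are the
constants. Examples of such groups are the rational translations of a torus
and the transitive groups on a finite set.

\begin{cor}\label{cor:hom}
For $v\in\N$ and $\eta\in(0,1/3]$ there is an $\eps_0>0$ with the following
property. Let $\A\neq\emptyset$ be countable, homogeneous and of VC dimension
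at most $v$, and let all its members have measure in $[\eps,2\eps]$, where
$0<\eps\leq\eps_0$. Then $t_*:=\sup\{t\mid\capa(\A,t)\geq1/2\}$ satisfies
\[
 p(\A,(1-\eta)t_*)\geq1-\eta\qquad\text{and}\qquad p(\A,(1+\eta)t_*)\leq\eta.
\]
\end{cor}

Finally, we fix the test sets and consider the worst measure, as in the
$\eps$-net theorem of Haussler and Welzl \cite{HW87}. Let $M(\eps)$ be the
supremum of all $M$ for which there are $B_1,\dots,B_M\in\B$ and a measure
$\nu$ with $\nu(\Omega)\leq1$ such that
\begin{equation}\label{eq:packing}
 \eps<\nu(B_i)\leq2\eps\qquad\text{and}\qquad
 \nu(B_i\cap B_j)\leq\eps/2\quad\text{for }i\neq j.
\end{equation}
We put $M(\eps):=1$ if there is no such family.

\begin{thm}\label{thm:worst}
Let $\B$ be any countable family, of finite or infinite VC dimension, that
contains a set other than $\emptyset$ and $\Omega$. For all $n\in\N$,
\[
 c\,\varrho_n\leq\sup_\mu\E\disp(X_1,\dots,X_n)\leq C\varrho_n,
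 \qquad\text{where}\quad
 \varrho_n:=\inf_{\eps>0}\Big(\eps+\frac{1+\log M(\eps)}n\Big).
\]
\end{thm}

This is an $\eps$-net theorem for random points that is sharp for each
individual set system. In the language of learning theory, Hanneke \cite{Ha16}
gave upper and lower bounds in terms of $v$ and the star number, which do not
match in general. Zhivotovskiy and Hanneke \cite{ZH18} proved an upper bound in
terms of closely related local packing numbers. The contribution of
Theorem~\ref{thm:worst} is thus the matching lower bound.

Let us relate Theorem~\ref{thm:main} to earlier work. Capacity criteria are
classical for random arcs on the circle \cite{Ka90,Sh72} and for percolation on
trees \cite{Ly92}. These results need no change of intensity, but their proofs
rely on an order or a tree structure. For increasing events, the theorem of
Park and Pham \cite{PP24} shows that the best union bound locates the threshold
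up to a logarithmic factor, which was reduced for VC classes in
\cite{BBDFP24}. The existence of an empty test set is a decreasing event. For
such events, without a bound on the VC dimension, the best union bound can be
off by a polynomial factor \cite{GHN23}.

The core of our proof is Lemma~\ref{lem:overlap}, which bounds the overlap of
two independent empty test sets. This overlap also governs the majority vote of
three consistent classifiers. Its mean was bounded in \cite{AHLZ24}, and the
optimal tail bound, up to constants, is due to Rawal and Zhivotovskiy
\cite{RZ26}. Our recursion over moments is in the spirit of these works. What
we add is the sharp rate in the exponent, and its use for capacities and
covers. The proof of Theorem~\ref{thm:k} uses planting and resampling, as in
\cite{MNSZ22}.

Section~\ref{sec:proof} contains the proof of Theorem~\ref{thm:main}, and
Section~\ref{sec:cons} the remaining proofs. In Section~\ref{sec:notes} we
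discuss optimality and give an application to random coverings.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We may assume $\A\neq\emptyset$. We use four standard facts about a countable
family of VC dimension at most $v$, a probability measure $P$ and
$\delta\in(0,1]$.
\begin{enumerate}
\item[(V1)] The family has at most $\sum_{j=0}^v\binom mj$ different traces on
 $m$ points \cite{Sa72}.
\item[(V2)] A subfamily with $P(A\triangle B)>\delta$ for all distinct members
 $A,B$ has at most $\e(v+1)(2\e/\delta)^v$ members \cite{Ha95}.
\item[(V3)] There are points $y_1,\dots,y_r$ with $r=\lceil Cv\delta^{-2}\rceil$
 such that $|\frac1r\sum_i\one_B(y_i)-P(B)|\leq\delta$ for all members $B$
 \cite{Ta94}.
\item[(V4)] Some set of at most $Cv\delta^{-1}\log(2/\delta)$ points meets all
 members $B$ with $P(B)\geq\delta$ \cite{BEHW89,HW87}.
\end{enumerate}

\subsection{The upper bounds}

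A \emph{rule} is a measurable map that assigns to some finite sequences $x$ in
$\Omega$ a test set $B(x)$ containing no entry of $x$. Since the test sets are
countable, choosing the first empty member of a subfamily is a rule.

\begin{lem}\label{lem:rule}
Let $G$ be the event that a given rule is defined at $\Pi_t$. For all
$A\in\Sigma$ and $z\in(0,1]$,
\[
 \E\big(\one_G\,\e^{t\mu(B(\Pi_t)\cap A)}\big)\leq z^{-v}\e^{zt\mu(A)}.
\]
\end{lem}

\begin{proof}
Put $\lambda:=t\mu$. For $x\in\Omega^n$ let $T(x)$ be the number of sets
$I\subseteq\{1,\dots,n\}$ such that the rule is defined at the subsequence
$x_{I^c}$ and $x_i\in B(x_{I^c})\cap A$ for all $i\in I$. If $G_m$ denotes the
domain of the rule in $\Omega^m$, then
\[
 \int T\dd\lambda^n
 =\sum_{j=0}^n\binom nj\int_{G_{n-j}}\lambda(B(y)\cap A)^j\,\lambda^{n-j}(\mathrm dy).
\]
Multiplying by $\e^{-t}/n!$ and summing over $n$, we see that the left-hand
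side of the claim equals $\E T(\Pi_t)$.

Each set $I$ counted by $T(x)$ equals $\{i\mid x_i\in B\cap A\}$ for the test
set $B=B(x_{I^c})$. The number $N$ of points of $\Pi_t$ in $A$ is Poisson
distributed with mean $\lambda(A)$, so (V1) gives
\[
 \E T(\Pi_t)\leq\sum_{j=0}^v\E\binom Nj
 =\sum_{j=0}^v\frac{\lambda(A)^j}{j!}\leq z^{-v}\e^{z\lambda(A)}.\qedhere
\]
\end{proof}

This already implies \eqref{eq:union}. Indeed, fix $L\in\Sigma$ and choose the
first empty $B\in\A$ with $\mu(B\cap L)\geq(1-\eta)\mu(L)$. By
Lemma~\ref{lem:rule} with $A=L$ and $z=\eta$, such a $B$ exists with
probability at most $\eta^{-v}\e^{-(1-2\eta)t\mu(L)}$. Now sum over the members
of a relative $\eta$-cover.

For \eqref{eq:cap} we would like to take for $A$ an independent copy of
$B(\Pi_t)$. Lemma~\ref{lem:rule} then gives a bound that grows like
$(t\mu(A))^v$. The next lemma removes this growth. By a random set we mean a
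set whose indicator is jointly measurable in the point and in the underlying
randomness.

\begin{lem}\label{lem:overlap}
Let $\lambda$ be a finite measure on $(\Omega,\Sigma)$, let $u\geq0$, and let
$B$ be a random set with
\begin{equation}\label{eq:hyp}
 \E\e^{\lambda(B\cap A)}\leq\e^u z^{-v}\e^{z\lambda(A)}
 \qquad\text{for all }A\in\Sigma,\ z\in(0,1].
\end{equation}
If $B'$ is an independent copy of $B$ and $\eta\in(0,1/3]$, then
\[
 \E\e^{(1-2\eta)\lambda(B\cap B')}\leq\e^u\eta^{-2v}.
\]
\end{lem}

\begin{proof}
For an event $H$ of positive probability in the space on which $B$ is defined,
put
\[
 h(H):=u+\log\frac1{\P(H)},\qquad r_H(x):=\P(x\in B\mid H).
\]
Moreover, let $a:=1+\eta$.

\emph{Step 1.} We show that for all $\gamma\in(0,1]$,
\begin{equation}\label{eq:onepoint}
 \int r_H^{1+\gamma}\dd\lambda
 \leq a\Big(h(H)+v\log\frac1\eta+\frac v\gamma\Big).
\end{equation}
Jensen's inequality and \eqref{eq:hyp} yield
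\[
 \int_A r_H\dd\lambda=\E(\lambda(B\cap A)\mid H)
 \leq\log\frac{\E\e^{\lambda(B\cap A)}}{\P(H)}
 \leq h(H)+v\log\frac1z+z\lambda(A).
\]
With $A=\{r_H>z\}$ this becomes
\begin{equation}\label{eq:level}
 \int(r_H-z)_+\dd\lambda\leq h(H)+v\log\frac1z.
\end{equation}
Let $\zeta:=\eta U^{1/\gamma}$, where $U$ is uniform on $(0,1]$. We claim that
\begin{equation}\label{eq:major}
 r^{1+\gamma}\leq a\,\E(r-\zeta)_+\qquad\text{for }r\in[0,1].
\end{equation}
For $r\leq\eta$ we have $\E(r-\zeta)_+=r^{1+\gamma}\eta^{-\gamma}/(1+\gamma)$,
and $\eta^{-\gamma}\geq\e^\gamma\geq1+\gamma$. On $[\eta,1]$ the left-hand side
of \eqref{eq:major} is convex and the right-hand side is affine, so it remains
to check $r=1$. There, $a(1-\E\zeta)\geq(1+\eta)(1-\eta/2)\geq1$. Since
$\E\log(1/\zeta)=\log(1/\eta)+1/\gamma$, averaging \eqref{eq:level} over
$z=\zeta$ proves \eqref{eq:onepoint}.

\emph{Step 2.} Put $m_0(H):=1$ and, for $q\in\N$,
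\[
 m_q(H):=\int\P(x_1,\dots,x_q\in B\mid H)^2\,\lambda^q(\mathrm dx).
\]
If $H$ is the sure event, this is the $q$-th moment of $\lambda(B\cap B')$.
For $r_H(x)>0$ let $H_x:=H\cap\{x\in B\}$. Then
\[
 h(H_x)=h(H)+\log\frac1{r_H(x)},\qquad
 m_{q+1}(H)=\int r_H(x)^2\,m_q(H_x)\,\lambda(\mathrm dx),
\]
where, here and below, we integrate over $\{r_H>0\}$. Hence the polynomials
$F_q(H,s):=\sum_{i=0}^q m_i(H)s^i/i!$ satisfy
\begin{equation}\label{eq:rec}
 F_{q+1}(H,s)=1+\int_0^s\int r_H(x)^2F_q(H_x,\sigma)\,\lambda(\mathrm dx)\dd\sigma.
\end{equation}
We prove by induction on $q$ that for all $H$ and $0\leq s<1/a$,
\[
 F_q(H,s)\leq W(H,s):=
 \frac{\exp\big(as\,(h(H)+v\log(1/\eta))\big)}{(1-as)^v}.
\]
This is clear for $q=0$. Suppose that it holds for $q$. We have
$W(H_x,\sigma)=W(H,\sigma)\,r_H(x)^{-a\sigma}$. By \eqref{eq:onepoint} with
$\gamma=1-a\sigma$, the inner integral in \eqref{eq:rec} is therefore at most
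\[
 W(H,\sigma)\int r_H^{2-a\sigma}\dd\lambda
 \leq a\,W(H,\sigma)\Big(h(H)+v\log\frac1\eta+\frac v{1-a\sigma}\Big)
 =\frac{\partial W}{\partial\sigma}(H,\sigma).
\]
As $W(H,0)=1$, the induction is complete.

Finally, let $H$ be the sure event and $s=(1-\eta)/a\geq1-2\eta$. Then
$W(H,s)\leq\e^u\eta^{-2v}$, and the claim follows by letting $q\to\infty$.
\end{proof}

To obtain the upper bound in \eqref{eq:cap}, let $B$ be the first empty member
of $\A$, conditioned on the existence of one, and let $\pi$ be its
distribution. By Lemma~\ref{lem:rule}, condition \eqref{eq:hyp} holds with
$\lambda=t\mu$ and $\e^u=1/p(\A,t)$. Lemma~\ref{lem:overlap} gives
$\En(\pi,(1-2\eta)t)\leq\eta^{-2v}/p(\A,t)$, as required.

\subsection{The lower bound}

This is the usual second moment argument. For a distribution $\pi$ on $\A$ and
a finite sequence $x$, put
\begin{equation}\label{eq:Z}
 Z_B(x):=\e^{t\mu(B)}\,\one\{B\text{ contains no entry of }x\},
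 \qquad Z:=\sum_{B\in\A}\pi(B)Z_B.
\end{equation}
Evaluated at $\Pi_t$, these functions satisfy $\E Z_B=1$ and
$\E Z_AZ_B=\e^{t\mu(A\cap B)}$. By the Cauchy--Schwarz inequality,
\[
 p(\A,t)\geq\P(Z>0)\geq\frac{(\E Z)^2}{\E Z^2}=\frac1{\En(\pi,t)}.
\]
This completes the proof of \eqref{eq:cap}.

\subsection{Construction of the cover}

It remains to prove \eqref{eq:cov}. The cover $\{\emptyset\}$ shows that
$\cov_\eta(\A,t)\leq1$, and trivially $\capa(\A,t)\geq\e^{-t}$. We may thus
assume $t\geq v$. Put $\lambda:=t\mu$ and $\theta:=\eta/4$. By (V2) there is a
finite family $\A_0\subseteq\A$ such that
\begin{equation}\label{eq:net}
 \text{each }B\in\A\text{ satisfies }\lambda(B\triangle B_0)\leq\theta
 \text{ for some }B_0\in\A_0.
\end{equation}
Let $\Sigma_0$ be the finite algebra generated by $\A_0$, and let
\[
 \LL_j:=\{L\in\Sigma_0\mid j\leq\lambda(L)<j+1\},\qquad
 \LL:=\bigcup_{j\geq v}\LL_j,
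\]
where $j$ runs through the integers. Note that $\Omega\in\LL$. We write
$L\prec B$ if $\lambda(L\setminus B)\leq\theta\lambda(L)$. By the minimax
theorem for finite games, there are $Q\geq0$ and probability distributions
$\pi$ on $\A_0$ and $w$ on $\LL$ with
\begin{align}
 \pi(\{B\mid L\prec B\})&\leq Q\,\e^{-(1-\theta)\lambda(L)}
   &&\text{for all }L\in\LL,\label{eq:spread}\\
 \sum_{L\prec B}w(L)\,\e^{(1-\theta)\lambda(L)}&\geq Q
   &&\text{for all }B\in\A_0.\label{eq:frac}
\end{align}
A small value of $Q$ forces a large capacity, and a large value yields a good
cover. Inequality \eqref{eq:cov} follows by combining the next two lemmas.

\begin{lem}
We have $1/\capa(\A,(1-\eta)t)\leq(C/\theta)^{4v}\max\{1,Q\}$.
\end{lem}

\begin{proof}
Let $B$ have distribution $\pi$. Fix $A\in\Sigma_0$ and an integer $j$ with
$v\leq j\leq\lambda(A)$. Among the sets $B_0\cap A\in\LL_j$ with $B_0\in\A_0$,
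choose a maximal family whose symmetric differences have $\lambda$-measure
greater than $\theta j$. By (V2), applied to the normalized restriction of
$\lambda$ to $A$, it has at most
\[
 R:=\e(v+1)\Big(\frac{2\e\lambda(A)}{\theta v}\Big)^v
\]
members. If $B\cap A\in\LL_j$, then $L\prec B$ for one of these members $L$.
So \eqref{eq:spread} gives $\P(B\cap A\in\LL_j)\leq RQ\,\e^{-(1-\theta)j}$.
For $\lambda':=(1-2\theta)\lambda\geq\lambda/2$ it follows that
\[
 \E\e^{\lambda'(B\cap A)}
 \leq\e^v+\e RQ\sum_{j\geq1}\e^{-\theta j}\leq\e^v+\e RQ/\theta.
\]
The inequality $\e y\leq\e^y$ implies
$(\e\lambda'(A)/v)^v\leq z^{-v}\e^{z\lambda'(A)}$ for all $z>0$. Hence
\eqref{eq:hyp} holds on $(\Omega,\Sigma_0,\lambda')$ with
$\e^u=(C/\theta)^{2v}\max\{1,Q\}$. Apply Lemma~\ref{lem:overlap} with $\theta$
in place of $\eta$, and use $(1-2\theta)^2\geq1-\eta$.
\end{proof}

\begin{lem}
We have $\cov_\eta(\A,t)\leq Cv^2\theta^{-4}/\max\{1,Q\}$.
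\end{lem}

\begin{proof}
We may assume $Q\geq1$. For each $L\in\LL$ choose
$r=\lceil Cv\theta^{-2}\rceil$ points according to (V3), with $\delta=\theta$
and $P=\mu(\,\cdot\mid L)$. For $B\in\A_0$ let $\mathcal R_B$ be the set of all
$L\in\LL$ for which at most $2\theta r$ of these points lie outside $B$. Then
\begin{equation}\label{eq:sandwich}
 L\prec B\quad\Longrightarrow\quad L\in\mathcal R_B\quad\Longrightarrow\quad
 \lambda(L\setminus B)\leq3\theta\lambda(L).
\end{equation}
If the sets $\mathcal R_B$ shatter $V$ elements of $\LL$, then
$2^V\leq(Vr+1)^v$ by (V1). Their VC dimension is thus at most $Cv\log(2vr)$,
and hence at most $Cv^2/\theta$.

Give $L\in\LL$ the weight $\omega(L):=w(L)\e^{(1-\theta)\lambda(L)}/Q$, so that
\[
 \omega(\LL_j)\leq w(\LL_j)\,\e^{(1-\theta)(j+1)}/Q\leq\e^{j+1}.
\]
Since $\sum_{j\geq1}\frac1{j(j+1)}=1$, inequality \eqref{eq:frac} shows that
for each $B\in\A_0$ there is a $j$ with
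\begin{equation}\label{eq:heavy}
 \omega(\mathcal R_B\cap\LL_j)\geq\frac1{j(j+1)}.
\end{equation}
For every $j$ that occurs in this way, apply (V4) to the normalized weights on
$\LL_j$ with $1/\delta=j(j+1)\,\omega(\LL_j)$. Since $\log(2/\delta)\leq Cj$,
we get a set $\Gamma_j\subseteq\LL_j$ with
\[
 |\Gamma_j|\leq Cv^2\theta^{-1}j^3\,\omega(\LL_j)
\]
that meets all $\mathcal R_B$ satisfying \eqref{eq:heavy}. By
\eqref{eq:sandwich}, the union $\Gamma$ of these sets is a relative
$3\theta$-cover of $\A_0$. By \eqref{eq:net} and $\lambda(L)\geq1$, it is a
relative $\eta$-cover of $\A$. Finally,
\[
 \sum_{L\in\Gamma}\e^{-\lambda(L)}
 \leq\frac{Cv^2}{\theta Q}\sum_j w(\LL_j)\,j^3\e^{-\theta j}
 \leq\frac{Cv^2}{\theta^4Q}.\qedhere
\]
\end{proof}

\section{Proofs of the bounds on the dispersion}\label{sec:cons}

We will use two observations repeatedly. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
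 \capa(\A,bt)\leq\capa(\A,t)^b\qquad\text{for }b\geq1.
\end{equation}
Furthermore, consider a property of finite sequences that is preserved when
entries are deleted. Let $q_n$ and $p_t$ be the probabilities that
$(X_1,\dots,X_n)$ and $\Pi_t$ have it, respectively. Since $q_n$ is
nonincreasing and $\P(N_n\leq n)\geq1/2$, we have
\begin{equation}\label{eq:depoisson}
 p_t-\P(N_t<n)\leq q_n\leq2p_n.
\end{equation}
Chernoff's bound gives $\P(N_{2n}<n)\leq\e^{-n/4}$ and
$\P(N_{4n}<n)\leq\e^{-n}$.

\subsection{The expected dispersion}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
By \eqref{eq:cap} with $\eta=1/3$ and by \eqref{eq:jensen},
\[
 p(\B_\eps,n)\leq9^v\capa(\B_\eps,n/3)
 \leq\big(3\capa(\B_\eps,n/(6v))\big)^{2v}.
\]
As the left-hand side is at most one, the exponent $2v$ may be dropped.
Together with \eqref{eq:depoisson} and the lower bound in \eqref{eq:cap}, this
yields
\[
 \capa(\B_\eps,2n)-\e^{-n/4}\leq\P(\disp(X_1,\dots,X_n)>\eps)
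 \leq6\capa(\B_\eps,n/(6v)).
\]
Now integrate over $\eps\in(0,1)$.
\end{proof}

\subsection{The $k$-dispersion}

The following lemma holds without any assumption on the VC dimension.

\begin{lem}\label{lem:plant}
Let $\A\neq\emptyset$, $b\geq1$ and $k\in\N$. The probability that every
$B\in\A$ contains more than $k$ entries of $\Pi_t$ is at most
$2\,(b^{k+1}\capa(\A,bt))^{-1/2}$.
\end{lem}

\begin{proof}
Draw $B_0$ from a distribution $\pi$ on $\A$, independently of $\Pi_t$. Let
$\Pi^0$ arise from $\Pi_t$ by deleting all entries in $B_0$. Given $B_0=B$, the
law of $\Pi^0$ has the density $Z_B$ from \eqref{eq:Z} with respect to the law
of $\Pi_t$. Unconditionally it has density $Z$, so
$\P(Z(\Pi^0)\leq\delta)\leq\delta$ for all $\delta>0$.

Now draw $B_1$, using fresh randomness, such that $B_1=B$ with probability
$\pi(B)Z_B(\Pi^0)/Z(\Pi^0)$. Then $B_1$ contains no entry of $\Pi^0$. Given
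$B_0$, $\Pi^0$ and $B_1$, the number $K$ of entries of $\Pi_t$ in $B_1$ is
therefore Poisson distributed with mean $t\mu(B_0\cap B_1)$. Consequently,
\begin{align*}
 \E\big(b^K\one_{\{Z(\Pi^0)>\delta\}}\big)
 &=\sum_{A,B}\pi(A)\pi(B)\,\e^{(b-1)t\mu(A\cap B)}\,
   \E\Big(\frac{Z_AZ_B}{Z}\one_{\{Z>\delta\}}\Big)\\
 &\leq\delta^{-1}\En(\pi,bt),
\end{align*}
where $Z_A$, $Z_B$ and $Z$ in the sum are evaluated at $\Pi_t$. Thus
$\P(K>k)\leq\delta+\delta^{-1}b^{-k-1}\En(\pi,bt)$. It remains to optimize over
$\delta$ and $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:k}]
Let $\eps>\kappa_k(n/30)$. By \eqref{eq:cap} and \eqref{eq:jensen},
\[
 p(\B_\eps,n/2)\leq9^v\capa(\B_\eps,n/30)^5\leq9^k\e^{-5k}.
\]
Deleting each entry of $\Pi_n$ independently with probability $1/2$ produces a
copy of $\Pi_{n/2}$. A set containing at most $k$ entries becomes empty with
probability at least $2^{-k}$. With \eqref{eq:depoisson} we obtain
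\[
 \P(\disp_k(X_1,\dots,X_n)>\eps)\leq2\cdot2^k\,9^k\e^{-5k}\leq\e^{-k}.
\]

The lower bound is trivial if $n\leq k$ or $\kappa_k(81n)=0$. Otherwise, let
$0<\eps<\kappa_k(81n)$. Lemma~\ref{lem:plant} with $t=4n$ and $b=81/4>\e^3$,
combined with \eqref{eq:depoisson}, gives
\[
 \P(\disp_k(X_1,\dots,X_n)\leq\eps)
 \leq2\,(\e^{3k+3}\e^{-k})^{-1/2}+\e^{-n}\leq2\e^{-k}.
\]
In both estimates, let $\eps$ tend to the respective value of $\kappa_k$.
\end{proof}

\subsection{Homogeneous test sets}

\begin{proof}[Proof of Corollary~\ref{cor:hom}]
Clearly $t_*>0$. Lemma~\ref{lem:rule} with $A=\Omega$ and $z=\eps/2$ shows
that $p(\A,t)\leq(2/\eps)^v\e^{-t\eps/2}$. Hence $t_*\leq Cv\eps^{-1}\log(2/\eps)$,
and $t_*\eps^2\to0$ uniformly as $\eps\to0$.

Fix $b>1$ and $\delta\in(0,1/2)$. We claim that if $\eps$ is sufficiently
small in terms of $v,b,\delta$, then for all $t\leq2t_*$,
\begin{equation}\label{eq:boost}
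 \capa(\A,bt)\geq\delta\quad\Longrightarrow\quad\capa(\A,t)\geq1-\delta.
\end{equation}
Choose $\pi$ with $\En(\pi,bt)\leq2/\delta$ and put $r_\pi:=\sum_B\pi(B)\one_B$.
The energy is invariant under the group. It is also convex in $\pi$, because
\[
 \En(\pi,t)=\sum_{q\geq0}\frac{t^q}{q!}
 \Big\|\sum_B\pi(B)\one_B^{\otimes q}\Big\|_{L_2(\mu^q)}^2.
\]
The element of least norm in the closed convex hull of the orbit of $r_\pi$ in
$L_2(\mu)$ is unique and thus invariant. It therefore equals the constant
$\int r_\pi\dd\mu\leq2\eps$. Replacing $\pi$ by a convex combination of its
images, we may assume $\|r_\pi\|_2^2\leq5\eps^2$.

For independent $B,B'$ with distribution $\pi$, the variable
$S:=t\mu(B\cap B')$ now satisfies $\E S=t\|r_\pi\|_2^2\leq10t_*\eps^2$. For
every $R>0$ we have $\e^S\leq1+\e^RS+\e^{-(b-1)R}\e^{bS}$, and so
\[
 \En(\pi,t)\leq1+10\,\e^Rt_*\eps^2+2\delta^{-1}\e^{-(b-1)R}.
\]
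Choosing first $R$ large and then $\eps$ small proves \eqref{eq:boost}.

Applying \eqref{eq:boost} with $t=(1-\eta)t_*$, $bt=(1-\eta/2)t_*$ and
$\delta=\eta$ gives the first assertion. If the second one failed, then
\eqref{eq:cap}, with $\eta/10$ in place of $\eta$, would give
$\capa(\A,(1+\eta/2)t_*)\geq\eta\,(\eta/10)^{2v}$. By \eqref{eq:boost} we would
get $\capa(\A,(1+\eta/4)t_*)>1/2$, contrary to the definition of $t_*$.
\end{proof}

\subsection{The worst measure}

Multiplying $\nu$ in \eqref{eq:packing} by a factor smaller than one shows that
$M(\eps)$ is nonincreasing. Since $M(1)=1$, we have $1/n\leq\varrho_n\leq2$.

\begin{proof}[Proof of the upper bound of Theorem~\ref{thm:worst}]
We first show that
\begin{equation}\label{eq:rhov}
 \varrho_n\geq c\min\{1,m/n\}\qquad\text{whenever $\B$ shatters $m$ points.}
\end{equation}
We may assume $m\geq8$. Put $\ell:=\lfloor m/8\rfloor$. A random
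$\ell$-element subset of the shattered set meets a fixed one in more than
$\ell/4$ points with probability at most $\e^{-c\ell}$, by Hoeffding's
inequality. Greedy selection thus gives at least $\e^{c\ell}$ such subsets
whose pairwise intersections have at most $\ell/4$ points. For $\eps\leq1/32$,
put mass $2\eps/\ell$ on each of the $m$ points. This shows
$\log M(\eps)\geq c\ell$, and \eqref{eq:rhov} follows.

If the VC dimension exceeds $n$, then \eqref{eq:rhov} finishes the proof,
since the dispersion is at most one. Otherwise, let $v$ be the maximum of the
VC dimension and one, so that $v/n\leq C\varrho_n$.

Fix $\mu$ and $a>0$, and let $\A:=\B_a\setminus\B_{2a}$. Join $A,B\in\A$ if
$\mu(A\cap B)>a/2$; in particular, each set is joined to itself. At most $M(a)$
sets are pairwise not joined. By the Motzkin--Straus theorem \cite{MS65}, two
independent sets with a common distribution are therefore joined with
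probability at least $1/M(a)$. Hence $\capa(\A,t)\leq M(a)\e^{-ta/2}$. By
\eqref{eq:cap} and \eqref{eq:depoisson}, the points $X_1,\dots,X_n$ miss some
member of $\A$ with probability at most $2\cdot9^vM(a)\e^{-na/6}$.

Given $\eps>0$ with $M(\eps)<\infty$, put
$a_0:=\eps+6(1+\log(9^vM(\eps)))/n$. For $a=2^ja_0$ with $j\geq0$, the last
probability is at most $2\e^{-2^j}$. Therefore,
\[
 \E\disp(X_1,\dots,X_n)\leq a_0+\sum_{j\geq0}2^{j+2}a_0\,\e^{-2^j}\leq Ca_0.
\]
Taking the infimum over $\eps$ completes the proof.
\end{proof}

For the lower bound we remove one test set from the support of the measure.
If the sample is too small to reveal which set was removed, then another one
must be empty as well.

\begin{proof}[Proof of the lower bound of Theorem~\ref{thm:worst}]
Put $\eps:=\varrho_n/4\leq1/2$. The definition of $\varrho_n$ implies
$\log M(\eps)\geq3n\eps-1$.

Suppose that $n\eps<2$. Take a test set $B\notin\{\emptyset,\Omega\}$ and a
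measure supported on two points with $\mu(B)=1/(2n)$. Then $B$ is empty with
probability at least $1/2$, so the expected dispersion is at least
$1/(4n)\geq\eps/8$.

Now let $n\eps\geq2$, and take $B_1,\dots,B_M$ and $\nu$ as in
\eqref{eq:packing} with $M\geq\e^{3n\eps-1}$. Some point $x_0$ lies in at most
$3M/4$ of these sets. Indeed, otherwise
\[
 \sum_{i\neq j}\nu(B_i\cap B_j)\geq\Big(\frac{3M}4-1\Big)\sum_i\nu(B_i)
 >M(M-1)\frac\eps2,
\]
which contradicts \eqref{eq:packing}. Let $I:=\{i\mid x_0\notin B_i\}$, so that
$|I|\geq M/4$. With the Dirac measure $\delta_{x_0}$, define
\[
 \mu_0:=\frac\nu8+\Big(1-\frac{\nu(\Omega)}8\Big)\delta_{x_0},\qquad
 \mu_i:=\mu_0(\,\cdot\mid\Omega\setminus B_i)\quad\text{for }i\in I.
\]
Let $H_i\subseteq\Omega^n$ be the event that $B_i$ is the only empty set among
the $B_j$ with $j\in I$. These events are disjoint. Since
$\mu_0(B_i)\leq\eps/4$, we get
\[
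 \sum_{i\in I}\mu_i^n(H_i)
 =\sum_{i\in I}\frac{\mu_0^n(H_i)}{(1-\mu_0(B_i))^n}\leq\e^{n\eps/2}.
\]
Hence some $i\in I$ satisfies $\mu_i^n(H_i)\leq4\e^{n\eps/2}/M\leq1/2$. Under
$\mu_i$ the set $B_i$ is empty almost surely. So, with probability at least
$1/2$, another set $B_j$ is empty too, and
$\mu_i(B_j)\geq\nu(B_j\setminus B_i)/8\geq\eps/16$. The expected dispersion
under $\mu_i$ is thus at least $\eps/32$.
\end{proof}

\section{Notes and remarks}\label{sec:notes}

The dependence on the VC dimension in our results is of the right form. Let
$\mu$ be uniform on $\{1,\dots,m\}$ with $m$ large, and let $\B$ consist of the
complements of all sets with at most $v$ elements. The VC dimension is $v$, and
\[
 p(\B,t)\geq\e^{-t}\,t^v/v!,\qquad\capa(\B,t)\leq\e^{-t(1-2v/m)}.
\]
Taking $t=v/\eta$ and $m\to\infty$ shows that the factor $\eta^{-2v}$ in
\eqreF{eq:cap} cannot be replaced by anything smaller than $(\e^2\eta)^{-v}$.
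In particular, neither the change of intensity nor the bound on the VC
dimension can be omitted. Moreover, any $v$ points have dispersion at least
$1-v/m$, whereas $D(v/b)\leq\e^{-v/(2b)}$ for $m\geq4v$. So an upper bound of
the form $C\,D(n/b)$ in Corollary~\ref{cor:exp} requires $b\geq cv$. Likewise,
Theorem~\ref{thm:k} fails for $2\leq k<v/60$. As $m\to\infty$, the measures of
all intersections tend to those of the family $\{\Omega\}$, which is hit by a
single point.

It is also essential that the members of a relative cover may stick out of the
test sets, unlike the inner sets of the $\delta$-covers in \cite{HKKR20,Ru18}.
Let $\B$ consist of the complements of the lines in a projective plane of order
$q$, with the uniform measure. Here $v=2$, and any three non-collinear points
hit all test sets. Thus $p(\B,t)\leq1/2$ for some $t$ independent of $q$. Now
suppose that each test set contains a member of $\Gamma$, and that
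$\sum_{L\in\Gamma}\e^{-t\mu(L)}\leq1/2$. Then $\mu(L)\geq(\log2)/t$ for all
$L\in\Gamma$. The number of points of $L$ on a random line has mean
$(q+1)\mu(L)$ and at most this variance. By Chebyshev's inequality, $L$ misses
at most a fraction $1/((q+1)\mu(L))$ of the lines. It follows that
$|\Gamma|\geq(q+1)(\log2)/t$, and hence $t\e^t\geq q$. Exact covers therefore
lose an unbounded factor already for $v=2$.

Inequality \eqref{eq:cap} contains a comparison principle. Let $\A=(A_i)_i$
have VC dimension at most $v$, and let $\A'=(A_i')_i$ be any family in another
probability space such that $\mu'(A_i'\cap A_j')\leq\mu(A_i\cap A_j)$ for all
$i$ and $j$. Then
\[
 p(\A,t)\leq\eta^{-2v}\,p(\A',(1-2\eta)t).
\]

Finally, since our constants do not depend on the intensity, the argument
extends to infinite Poisson processes. This identifies the critical intensity
in random covering problems of the type studied in \cite{Ka90,Sh72}. Let $Y$ be
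a nonempty compact metric space and $(\Omega,\Sigma,\nu)$ a $\sigma$-finite
measure space. Let $U_x\subseteq Y$ be open for each $x\in\Omega$, such that
$\{(x,y)\mid y\in U_x\}$ is product measurable, and put
$B_y:=\{x\mid y\in U_x\}$. Let $t_c$ be the supremum of all $t>0$ for which
some Borel probability measure $\pi$ on $Y$ satisfies
\begin{equation}\label{eq:finite}
 \iint\e^{t\nu(B_y\cap B_{y'})}\,\pi(\mathrm dy)\,\pi(\mathrm dy')<\infty.
\end{equation}

\begin{cor}
Assume that $\{B_y\mid y\in Y\}$ has finite VC dimension, and let $x$ run
through a Poisson process with intensity $t\nu$. If $t>t_c$, then the sets
$U_x$ cover $Y$ almost surely. If $t<t_c$, then they fail to cover $Y$ with
positive probability.
\end{cor}

\begin{proof}
Let $\Omega_1\subseteq\Omega_2\subseteq\dots$ have finite measure and union
$\Omega$. Let $p_m$ be the probability that the points in $\Omega_m$ leave some
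$y\in Y$ uncovered. By compactness, $p_m$ decreases to the probability
$p_\infty$ that $Y$ is not covered. If \eqref{eq:finite} holds, then the second
moment argument, with an integral in \eqref{eq:Z}, bounds $p_m$ from below
uniformly in $m$. Hence $p_\infty>0$.

Conversely, let $p_\infty>0$ and $\eta\in(0,1/3]$. By the measurable selection
theorem, outside a null set we can choose measurably a point $y$ left uncovered
by the points in $\Omega_m$, whenever there is one. The proofs of
Lemmas~\ref{lem:rule} and~\ref{lem:overlap} use only (V1) and joint
measurability, so they apply to the set $B_y$. The law $\pi_m$ of $y$, given
that it exists, thus satisfies
\[
 \iint\e^{(1-2\eta)t\nu(B_y\cap B_{y'}\cap\Omega_\ell)}
 \,\pi_m(\mathrm dy)\,\pi_m(\mathrm dy')\leq\frac{\eta^{-2v}}{p_\infty}
 \qquad\text{for all }\ell\leq m.
\]
The sets $U_x$ are open, so the integrand is lower semicontinuous by Fatou's
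lemma. The bound therefore holds, for all $\ell$, for a weak limit point of
$(\pi_m)$. Letting $\ell\to\infty$ gives $(1-2\eta)t\leq t_c$, and letting
$\eta\to0$ gives $t\leq t_c$.
\end{proof}

The assumption holds for open semialgebraic sets of bounded complexity, such as
balls, ellipsoids and rotated boxes, in any fixed dimension and with an
arbitrary intensity of positions and shapes. The corollary makes no statement
about the critical case $t=t_c$.

\end{document}
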